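\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lik}{\mathcal{L}}

\title{Posterior Inconsistency of Tree-Embedded Bayesian Factor Models for Categorical Distributions with Zero Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian factor models estimate many categorical distributions jointly through a few latent characteristics, and in applications these distributions often have cells of probability zero. The logistic-tree factor model is known to be consistent at such distributions when the number $M$ of locations and the number $N+1$ of categories are fixed. In this paper, we ask how many observations this consistency requires, and show that the answer can be exponential even under correct specification. Take $M=N$, any number of factors $K\ge6$, and any $\gamma<1$. We construct $K$-factor distributions from which both the posterior and the posterior mean stay at a constant Hellinger distance with as many as $\exp(N^\gamma)$ observations per location. This holds for every $K$-factor prior with Gaussian factors, whatever the prior on the loadings, subject only to a weak bound on its scale. In contrast, maximum likelihood in the same model needs only order $K\log N$ observations per location. The lower bound is nearly sharp, since $\exp(CKN)$ observations suffice for the multiplicative gamma prior with spatial loadings. Allowing infinitely many factors does not restore the parametric rate: for a one-factor family with nested zeros, the squared posterior error is at least $n^{-1/2}$, up to logarithmic factors, for sample sizes $n$ up to nearly $N^2$.
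\end{abstract}

\section{Introduction}

Many data sets record one categorical distribution for each of a large number of units. Examples are the age compositions of districts, the income classes of regions, and the taxa in microbiome samples. When the categories are fine, some of them are absent from some units altogether. A hierarchical model for such data therefore has two tasks: to borrow strength across units, and to tolerate cells of probability zero.

\citet{awaya} proposed a model for both tasks. Following \citet{jara} and \citet{wang}, they represent each distribution by the logits of its branching probabilities on a binary tree. They model these logits with standard Gaussian factors and spatially correlated loadings under the multiplicative gamma process of \citet{bd}, truncated at $K=10$ factors in computation. Their main theorem gives posterior consistency for the untruncated prior even when true cells are zero, and they read it as evidence that no zero-inflation component is needed. The theorem keeps the numbers of locations and categories fixed. In that regime the raw proportions are also consistent, so it leaves open whether the model still borrows strength when there are zeros.

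There are good reasons to expect that it does. Fractional posteriors for low-rank matrices contract at nearly the parametric rate \citep{ar}, also for binary data \citep{mai}. These rates depend on the size of the true parameter. The dependence is only logarithmic for one of the priors of \citet{mai}, but a zero cell corresponds to an infinite logit, where the bound says nothing. In logistic regression, \citet{qrz} removed this dependence entirely by combining design-dependent Gaussian priors with linear separators. One might hope that a suitable prior on the loadings does the same for factor models.

We prove that no prior on the loadings does. For each $K\ge6$ there are $K$-factor distributions with a Hellinger neighborhood of \emph{constant} radius whose prior probability is doubly exponentially small, for all priors on the loadings at once. The posterior misses this neighborhood until the sample size is nearly exponential in the dimension. The estimation problem itself is easy: maximum likelihood in the same model attains the parametric rate up to a logarithm, and the raw proportions are accurate after a bounded number of observations per location. Classical examples of Bayesian inconsistency use infinite-dimensional models with particular priors \citep{df,bsw}. Here the model is parametric and correctly specified, the number of parameters is tiny compared with the sample size, and the prior may be the default one.

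One may hope to avoid the problem by leaving the number of factors unbounded. Our second theorem shows that a polynomial loss remains. A single factor generates a nested pattern of zeros at which Gaussian factor priors have squared error at least about $n^{-1/2}$, instead of $n^{-1}$, as soon as they satisfy the usual prior mass condition for adapting to the rank.

The first theorem draws on ideas from discrete geometry. Point configurations can encode arithmetic \citep{mnev}, and repeated squaring forces doubly exponential precision \citep{gps}. \citet{han} studied the consequences for random point sets, and \citet{dorfer} recently studied the hardness of approximating such configuration problems. Our setting adds two difficulties. A Hellinger ball allows a constant error in every constraint and a complete failure in a constant fraction of them. Moreover, we are not free to choose which logits the data reveal, because the same $K$ factors decide which nodes of the tree each location visits. We handle the first difficulty with an error-tolerant squaring construction placed on a depth-robust graph \citep{egs,schnitger}. We handle the second with an invariant that does not depend on how the fitted model uses the factors that steer locations through the tree.

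Section~\ref{sec:model} describes the model and the priors. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in Appendix~\ref{app}.

\section{Tree-Embedded Factor Models with Zero Cells}
\label{sec:model}

\subsection{Logistic-tree decomposition and its boundary}

Let $T$ be a binary partition tree on $N+1$ categories, so that it has $N$ internal nodes. An internal node $A$ has children $A_l$ and $A_r$. Branching probabilities $\theta(A)\in[0,1]$ determine a distribution through $P(A_l)=\theta(A)P(A)$. With $\sigma(x)=1/(1+e^{-x})$, the $K$-factor model for $P=(P_1,\dots,P_M)$ is
\begin{equation}
\theta_i(A)=\sigma(\psi_i(A)),\qquad
\psi_i(A)=\mu(A)+\lambda_i^\top\eta(A),\qquad \lambda_i,\eta(A)\in\R^K .
\label{eq:model}
\end{equation}
The $\lambda_i$ are the rows of the loading matrix $\Lambda$. Zero cells arise as limits, so we define $\F_K(T)$ as the closure of the set of tuples $P$ given by \eqref{eq:model} with $\mu=0$.

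We call $T$ \emph{complete} if all leaves have the same depth. This is the Midpoint tree of \citet{awaya} when $N+1$ is a power of two. A \emph{bottom node} is a node whose two children are leaves.

We measure error by the average squared Hellinger distance,
\[
h^2(P_i,Q_i)=1-\sum_{\omega}\sqrt{P_i(\omega)Q_i(\omega)},\qquad
d^2(P,Q)=\frac1M\sum_{i=1}^Mh^2(P_i,Q_i),
\]
where $\omega$ runs over the categories. Since $D_{KL}\ge2h^2$, our lower bounds also apply to the Kullback--Leibler divergence.

\subsection{Gaussian factor priors}

A prior $\Pi$ for \eqref{eq:model} with $K\in\{1,2,\dots,\infty\}$ is a \emph{Gaussian factor prior} if the $\eta_k(A)$ are independent standard Gaussian variables, independent of $(\mu,\Lambda)$. The law of $(\mu,\Lambda)$ is arbitrary, provided that $\sum_k\lambda_{ik}^2<\infty$ almost surely. It may depend on the dimensions, on the sample size, and even on the true distributions. We say that $\Pi$ has \emph{scale} $R\ge1$ if
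\[
\Pi\Big(\max_{i,A}|\psi_i(A)|\le R\Big)\ge\frac12 .
\]

The main example is the prior of \citet{awaya} with $\mu=0$. It combines a multiplicative gamma process with a simultaneous autoregression, and we call it the \emph{MGP--SAR prior}. Let $W$ be a nonnegative matrix with row sums at most one. The columns of $\Lambda$ satisfy
\[
(I_M-\rho_kW)\Lambda_{\cdot k}=\tau_k^{-1/2}\,\mathbf t_k,\qquad \tau_k=\delta_1\cdots\delta_k .
\]
Here $\mathbf t_k$ has independent Student $t_\nu$ entries, $\delta_1\sim\mathrm{Gamma}(a_1,1)$, and $\delta_l\sim\mathrm{Gamma}(a_2,1)$ for $l\ge2$. The $\rho_k$ have a common law on a compact subset of $(-1,1)$ that gives positive mass to $[-1/2,1/2]$. All these variables are independent, and $\nu,a_1,a_2>2$. This prior has scale $CMN$ by Lemma~\ref{lem:mgp}.

\section{Theoretical properties of the factor model with zero cells}
\label{sec:theory}

We first show that zero cells do not make estimation hard. We then prove the main result, that they can make the posterior exponentially slow, and finally treat infinitely many factors. The letters $c$ and $C$ denote positive constants whose values may change. They are absolute unless stated otherwise, except that in statements about the MGP--SAR prior they may depend on its hyperparameters, though not on $W$.

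\subsection{Assumptions on the true data-generating process}

\begin{assumption}
The data $\D$ consist of $n$ independent observations from $P_i^{(0)}$ at each location $i=1,\dots,M$, independently across locations, and $P^{(0)}\in\F_K(T)$.
\end{assumption}

This assumption is in force throughout, and $\E_0$ denotes expectation over the data. The following benchmark rests on counting sign patterns, as \citet{srebro} did for low-rank matrices.

\begin{prop}
\label{prop:mle}
For any tree $T$ and finite $K$, every maximum likelihood estimator $\hat P$ over $\F_K(T)$ satisfies
\[
\E_0\,d^2(\hat P,P^{(0)})\le C\,\frac{K(M+N)\log(2nMN)}{nM}.
\]
The same bound holds for the expected posterior loss under the uniform prior on a finite set that depends only on $(T,K,M,n)$.
\end{prop}

Up to the logarithm, this is the number of parameters divided by the number of observations.

\subsection{Posterior inconsistency with finitely many factors}

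\begin{thm}
\label{thm:main}
Fix an integer $K\ge6$ and $\gamma\in(0,1)$. There are positive constants $c$, $n_0$ and $S_0$, depending only on $K$ and $\gamma$, with the following property. Let $T$ be complete and $S=\min(M,N)\ge S_0$. Then there is $P^{(0)}\in\F_K(T)$, with at most $16K$ positive cells at each location, such that every Gaussian factor prior with $K$ factors satisfies
\begin{enumerate}
\item[(i)] $\Pi\{d(P,P^{(0)})\le c\}\le\exp(-e^{S^\gamma})$.
\end{enumerate}
If the prior has scale $R$ and $nMNR\le e^{S^\gamma}$, then also:
\begin{enumerate}
\item[(ii)] For every data set, $\Pi\{d(P,P^{(0)})\le c\mid\D\}\le\exp(-e^{S^\gamma})$. This remains true if the likelihood is raised to a power in $(0,1)$.
\item[(iii)] If $n\ge n_0$, the posterior mean $\bar P$ satisfies $\E_0\,d(\bar P,P^{(0)})\ge c$.
\end{enumerate}
\end{thm}

The error is an average over locations, so a fixed fraction of the locations is estimated badly. At the same truth, the raw proportions have expected squared error at most $8K/n$, because $2h^2$ is bounded by the chi-squared divergence.

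\medskip\noindent
{\it Remark:} The failure is not caused by the truth lying outside the model. The tuple $P^{(0)}$ is a limit of tuples that satisfy \eqref{eq:model} exactly, and $n$ ranges over a finite set. Hence the theorem also holds, with $c/2$ in place of $c$, for such a tuple close enough to $P^{(0)}$. Also, (ii) holds for each data set separately, so it covers a mean $\mu$ computed from the data, provided the resulting prior has scale $R$.

\medskip
The next result shows that an exponential sample size is also sufficient.

\begin{prop}
\label{prop:upper}
For any tree $T$ and finite $K$, the MGP--SAR prior with $K$ factors satisfies
\[
\E_0\int d^2(P,P^{(0)})\,d\Pi(P\mid\D)\le 2^{CK(M+N)}\,\frac{\log(2n)}{n}.
\]
\end{prop}

We apply Theorem~\ref{thm:main} with $R=CMN$ and a slightly larger exponent, and combine it with Proposition~\ref{prop:upper}.

\begin{cor}
Let $T$ be complete and $M=N\to\infty$, and use the MGP--SAR prior with a fixed $K\ge6$, such as the default $K=10$. The worst-case expected posterior loss over $\F_K(T)$ is bounded away from zero if $n\le\exp(N^\gamma)$ for some fixed $\gamma<1$. It tends to zero if $n\ge\exp(CKN)$. The worst-case loss of maximum likelihood tends to zero as soon as $n/\log N\to\infty$.
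\end{cor}

\subsection{Slow contraction of the infinite factor model}

Let $T$ be complete with bottom nodes $A_1,\dots,A_m$, and let $M=m$. Define the \emph{nested truth} by $\theta^{(0)}_i(A_j)=1$ for $i>j$, with all other branching probabilities equal to $1/2$. Each location thus lacks one more category than the previous one. This tuple belongs to $\F_1(T)$: take $\lambda_i=t^{2i}$, $\eta(A_j)=t^{-2j-1}$ and $\eta(A)=0$ elsewhere, and let $t\to\infty$.

\begin{prop}
\label{prop:smallball}
For the nested truth, every Gaussian factor prior with $K\le\infty$ and every integer $8\le r\le m/3$,
\[
\Pi\{d^2(P,P^{(0)})\le c/r\}\le2e^{-rm/64}.
\]
\end{prop}

For a regular model with order $m$ parameters, the exponent would be of order $m\log r$. To pass to the posterior, we need the prior to support a coarse approximation of the truth. For $k\le m$, split $\{1,\dots,m\}$ into $k$ consecutive intervals of length at most $2m/k$, and let $a(i)\in\{1,\dots,k\}$ be the index of the interval containing $i$. Let $\G_k$ be the event that
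\[
\psi_i(A_j)\ge\log n\ \text{ if }a(i)>a(j),\qquad |\psi_i(A_j)|\le5\ \text{ if }a(i)=a(j),
\]
and all other logits are at most $1/(nm)$ in absolute value.

\begin{thm}
\label{thm:infinite}
Consider the nested truth and a Gaussian factor prior with $K\le\infty$. Let $1\le L\le n\le cm^2/L$, and suppose that $\Pi(\G_k)\ge e^{-Lkm}$ for $k=\lceil\sqrt{n/L}\rceil$. Then
\[
\E_0\,\Pi\Big\{d^2(P,P^{(0)})\le\frac{c}{\sqrt{nL}}\ \Big|\ \D\Big\}\le3e^{-m}.
\]
The MGP--SAR prior satisfies the condition with $L=C\log^2m$, for every $K\in\{1,2,\dots,\infty\}$. For finite $K$ and $n$ in the same range, its expected posterior loss is at most $C(K/n+1/\sqrt n)\log m$.
\end{thm}

The event $\G_k$ contains a sup-norm ball of radius $1/(nm)$ around a matrix of rank at most $k$ with entries in $[0,1+\log n]$. The hypothesis is therefore the kind of prior mass condition from which rank-adaptive rates are normally derived.

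For the MGP--SAR prior the lower bound is $c/(\sqrt n\log m)$, whereas one-factor maximum likelihood attains $C\log m/n$. At the upper end of the range of $n$, the lower bound is within a factor $C\log^2m$ of the risk bound $m/n$ for the raw proportions, which borrow no strength.

\section{Discussion}
\label{sec:discussion}

Posterior consistency at zero cells in fixed dimension gives no useful uniform guarantee for Bayesian factor models. With the correct finite number of factors, the posterior can need exponentially many observations. With unboundedly many factors, it can lose a square root in the rate. By Proposition~\ref{prop:mle}, the cause lies in the prior and not in the logistic-tree likelihood, and Theorem~\ref{thm:main} shows that changing the prior on the loadings cannot remove it.

These are worst-case results with unoptimized constants. They do not contradict the empirical findings of \citet{awaya}, whose application has 16 categories. Theorem~\ref{thm:main} uses a truth that occupies all $K$ fitted factors, and we do not know whether it persists when the fitted number is much larger than the true one, or when $K\le5$. Proposition~\ref{prop:mle} is a statistical statement and provides no efficient algorithm. A natural goal for future work is a tractable prior that attains its rate on all of $\F_K(T)$.

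\appendix
\section{Proofs of theoretical properties}
\label{app}

We write $\Lik(P)\le1$ for the probability of the ordered sample under $P$. We repeatedly use the inequality
\begin{equation}
2h^2(P_i,P_i^{(0)})\ge\sum_{A\text{ bottom}}P_i^{(0)}(A)\,\{\theta_i(A)-\theta_i^{(0)}(A)\}^2 .
\label{eq:node}
\end{equation}
To prove it, write $\theta_i(A)=\sin^2\phi$ and $\theta_i^{(0)}(A)=\sin^2\phi_0$ with $\phi,\phi_0\in[0,\pi/2]$. The square roots of the two leaf masses form planar vectors at angle $|\phi-\phi_0|$. Their squared distance is at least $P_i^{(0)}(A)\sin^2(\phi-\phi_0)$, and $|\sin^2\phi-\sin^2\phi_0|\le|\sin(\phi-\phi_0)|$.

\subsection{Finite factor case: proof of Theorem~\ref{thm:main}}

In this subsection $c$ and $C$ may depend on $K$ and $\gamma$. We attach a positive number, computed from the factors alone, to each vertex of a directed graph. Fitting the locations that belong to an edge will force the number at its head to be at most the square of the number at its tail.

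\subsubsection{A graph whose long paths survive deletions}

Graphs of the following kind are known \citep{egs,schnitger}. We prove the version we need.

\begin{lem}
\label{lem:graph}
Let $\beta\in(0,1)$, $\zeta=(1-\beta)^4/16$, $V=2^p\ge2$ and $E=\lceil\zeta^{-2}V\log V\rceil$. There is a list of $E$ edges $(u,v)$, with $0\le u<v<V$ and repetitions allowed, such that every sublist of at least $(1-\zeta)E$ edges contains a directed path with at least $V^\beta$ vertices.
\end{lem}

\begin{proof}
Write the vertices as binary strings of length $p$. To draw a random edge, choose $j\in\{1,\dots,p\}$ uniformly and then a uniform prefix of length $j-1$. Continue the prefix with $0$ for $u$ and with $1$ for $v$, and choose all remaining bits independently and uniformly.

For a map $f$ from the vertices to $\{1,\dots,V\}$, let $q(f)=\Pr\{f(u)\ge f(v)\}$. Draw $E$ independent edges. Since $V^Ve^{-2\zeta^2E}<1$, Hoeffding's inequality gives a list in which, for every $f$, the fraction of edges with $f(u)\ge f(v)$ is at least $q(f)-\zeta$.

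Given a sublist as in the statement, let $f(v)$ be the number of vertices of its longest path ending at $v$. Then $f(u)<f(v)$ on the sublist, so $q(f)\le2\zeta$.

Fix $j$ and the prefix. Let $q'$ be the conditional probability that $f(u)\ge f(v)$, and let $o=\sum_a\min\{\Pr(f(u)=a),\Pr(f(v)=a)\}$, also conditionally. By independence, $q'\ge o^2/2$. For a uniform vertex $Z$ with this prefix, the $j$th bit can be guessed from $f(Z)$ with error probability $o/2$. By Fano's inequality, its conditional entropy in bits is at most $2\sqrt{o/2}\le(8q')^{1/4}$. The chain rule for entropy and Jensen's inequality give
\[
p\le\log_2\max f+p\,(16\zeta)^{1/4}=\log_2\max f+p(1-\beta).\qedhere
\]
\end{proof}

Take $\beta=(1+\gamma)/2$, let $V$ be the largest power of two not exceeding $S/\log^2S$, and fix such a list.

\subsubsection{The true distributions}

Let $B$ be the smallest power of two with $B\ge K$. Let $T_0,\dots,T_3$ be the four subtrees rooted at depth two. The lowest levels of each consist of $(N+1)/(8B)$ subtrees with $B$ bottom nodes. We call these \emph{blocks} and number them $0,1,\dots$ from the left, writing $(s,z)$ for block $z$ of $T_s$. For large $S$, each $T_s$ has at least $V$ blocks.

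Let $e_1,\dots,e_K$ be the standard basis. For $t>1$ put $x_z=t^{-3^z}$. We assign factor vectors as follows.
\begin{itemize}
\item In block $(0,0)$, choose distinct bottom nodes $U_1,U_2,U_3,G,F_6,\dots,F_K$, with vectors
\[
U_l:\ e_l,\qquad G:\ e_1+e_2+e_3,\qquad F_k:\ e_k .
\]
\item In block $(s,z)$ with $s\in\{1,2\}$ and $z<V$, choose five distinct bottom nodes, with vectors
\[
X_l^{s,z}:\ x_ze_l\quad(l=1,2,3),\qquad Y^{s,z}:\ e_1+x_ze_2,\qquad F^{s,z}:\ e_{3+s}-4ze_6 .
\]
\item For $s\in\{1,2\}$, a node of $T_s$ above the blocks whose left child ends with block $z$ has vector $t\{(4z+2)e_6-e_{3+s}\}$. A node of $T_0$ or $T_3$ above the blocks has vector $te_6$.
\item All other nodes have vector $0$.
\end{itemize}

For each edge $(u,v)$ and each $s\in\{1,2\}$ we create a \emph{group} of locations. Put $z_s=u$ and $z_{3-s}=v$. Within the group we abbreviate
\[
X_l=X_l^{s,u},\quad Y=Y^{s,u},\quad X_l'=X_l^{3-s,v},\quad F_4=F^{1,z_1},\quad F_5=F^{2,z_2}.
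\]
Each triple in the following table is a basis of $\mathrm{span}(e_1,e_2,e_3)$. The table gives the limits, as $t\to\infty$, of the coordinates of certain nodes in that basis. The letter $Z$ stands for either $X$ or $X'$.

\begin{center}
\begin{tabular}{clll}
\toprule
&Triple&Node&Limit\\
\midrule
(a)&$(U_1,U_2,U_3)$&$G$&$(1,1,1)$\\
&&$Y$&$(1,0,0)$\\
&&$Z_1,Z_2,Z_3$&$(0,0,0)$\\
(b)&$(U_j,U_k,Z_l)$, $\{j,k,l\}=\{1,2,3\}$, $j<k$&$Z_j,Z_k$&$(0,0,0)$\\
(c)&$(U_1,U_3,X_2)$&$Y$&$(1,0,1)$\\
(d)&$(U_1,U_3,X_2')$&$X_1$&$(0,0,0)$\\
(e)&$(G,U_k,Z_1)$, $\{k,l\}=\{2,3\}$&$Z_l$&$(0,0,-1)$\\
(f)&$(Y,U_3,X_1)$&$X_2'$&$(0,0,0)$\\
\bottomrule
\end{tabular}
\end{center}
In (f) the coordinates are $(x_v/x_u,\,0,\,-x_v/x_u^2)$, which tend to zero because $x_v\le x_u^3$. The other lines are immediate. There are twelve distinct triples, since those in (c) and (d) occur in (b).

Together with $F_4,\dots,F_K$, each triple forms a basis of $\R^K$. In the dual basis, the three vectors belonging to the triple lie in $\mathrm{span}(e_1,e_2,e_3)$. The other $K-3$ are the same for all triples, namely
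\[
e_4,\quad e_5,\quad\lambda^\circ=4z_1e_4+4z_2e_5+e_6,\quad e_7,\dots,e_K .
\]
The group consists of a \emph{base location} with loading $\lambda^\circ$ and, for each of these $36+(K-3)$ dual vectors, one location whose loading is $\lambda^\circ$ plus that vector. It thus has $K+34$ locations.

All groups together have $M_0=2(K+34)E$ locations, and $M_0\le M$ for large $S$. We take $\lfloor M/M_0\rfloor\ge M/(2M_0)$ copies of each group, and fill the remaining locations with copies of any one location. Every logit is a rational function of $t$, so the distributions converge as $t\to\infty$. Let $P^{(0)}\in\F_K(T)$ be the limit, and let $\psi^{(0)}$ denote the limiting logits.

Every loading in a group has sixth coordinate $w\in\{1,2\}$. For $j=1,2$, its coordinate $3+j$ is $4z_jw$ or $4z_jw+1$. At a node above the blocks of $T_j$ whose left child ends with block $z$, the logit is therefore at least $t$ if $z\ge z_j$, and at most $-2t$ otherwise. In the limit, the location is supported on the four blocks $(0,0)$, $(1,z_1)$, $(2,z_2)$ and $(3,0)$, with mass $1/(4B)$ on each of their bottom nodes. In particular, it has at most $8B\le16K$ positive cells.

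Let $\mathcal W$ be the set of pairs $(i,A)$ such that $A$ is a bottom node with $P_i^{(0)}(A)>0$ and $\psi_i^{(0)}(A)\in[-1,2]$. By \eqref{eq:node} and the Cauchy--Schwarz inequality,
\begin{equation}
\Delta:=\frac1M\sum_{(i,A)\in\mathcal W}|\theta_i(A)-\theta_i^{(0)}(A)|\le C\,d(P,P^{(0)}).
\label{eq:Delta}
\end{equation}

\subsubsection{An accurate fit forces squaring}

From now on $(\mu,\Lambda,\eta)$ denotes a draw from the prior. For $s\in\{1,2\}$ and $z<V$, consider the linear relation
\begin{equation}
\sum_{l=1}^3a_l\,\eta(X_l^{s,z})=\sum_{l=1}^3b_l\,\eta(U_l)+\sum_{k=6}^Kg_k\,\eta(F_k).
\label{eq:relation}
\end{equation}
It involves $K+1$ independent standard Gaussian vectors in $\R^K$. Its solutions $(a,b,g)$ therefore almost surely form a line, which is uniformly distributed in $\R^{K+1}$. Define $r(s,z)=\|b\|_\infty/\|a\|_\infty$. Each ratio $b_1/a_l$ is standard Cauchy, so
\begin{equation}
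\Pi\{r(s,z)\le x\}\le 6x/\pi\le2x\qquad(x>0).
\label{eq:cauchy}
\end{equation}
The definition does not involve $F_4$ or $F_5$. Thus all groups that visit a block see the same number $r(s,z)$.

Let $\epsilon>0$ be a small absolute constant. Call a copy of a group \emph{accurate} if $|\psi_i(A)-\psi_i^{(0)}(A)|\le\epsilon/(6K)$ for all $(i,A)\in\mathcal W$ with $i$ in that copy.

\begin{lem}
\label{lem:square}
If $\epsilon$ is small enough and the group of $(u,v)$ and $s$ has an accurate copy, then $r(s,u)\le1/2$ and $r(3-s,v)\le r(s,u)^2$.
\end{lem}

\begin{proof}
\emph{Step 1: the fitted vectors obey the table within $\epsilon$.}
Fix a triple and a node $A'$ listed with it. Let $y\in\R^K$ be the listed limit, padded with zeros. Let $A$ range over the triple and $F_4,\dots,F_K$, let $i$ range over the $K$ corresponding locations of the accurate copy, and let $i_0$ be its base location. Put
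\[
D_{iA}=\psi_i(A)-\psi_{i_0}(A)=(\lambda_i-\lambda_{i_0})^\top\eta(A),\qquad y_i'=(\lambda_i-\lambda_{i_0})^\top\eta(A').
\]
The mean $\mu$ has cancelled. Under the truth, $D=I$ and $y'=y$. The true base logits on these nodes are $0$, except for the value $1$ at $F_6$, so all pairs involved lie in $\mathcal W$.

Accuracy now gives $\|D-I\|_{\infty\to\infty}\le\epsilon/3$ and $\|y'-y\|_\infty\le\epsilon/3$. Hence the vectors $\eta(A)$ form a basis of $\R^K$. The coordinate vector of $\eta(A')$ in this basis is $D^{-1}y'$, and $\|D^{-1}y'-y\|_\infty\le\epsilon$.

\emph{Step 2: each triple $Z$ is nearly a multiple of the triple $U$.}
Work modulo the span of $\eta(F_4),\dots,\eta(F_K)$. Write $A[l]$ for the coordinates of $\eta(A)$ in the basis $\eta(U_1),\eta(U_2),\eta(U_3)$. All $O(\epsilon)$ terms below have absolute constants. Lines (a) and (b) give
\[
G[l]=1+O(\epsilon),\qquad Y[1]=1+O(\epsilon),\qquad Y[2]=O(\epsilon),
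\]
\[
0<|Z_l[l]|\le\epsilon,\qquad Z_j[l]=O(\epsilon)Z_l[l]\quad(j\ne l).
\]
For $\{k,l\}=\{2,3\}$, the functional $\varphi(A)=G[1]A[l]-G[l]A[1]$ vanishes on $G$ and $U_k$. Line (e) therefore gives $\varphi(Z_l)=(-1+O(\epsilon))\varphi(Z_1)$. Substituting the estimates above yields $Z_l[l]=(1+O(\epsilon))Z_1[1]$. With $\xi=X_1[1]$ and $\xi'=X_1'[1]$, we obtain
\[
(X_j[l])_{l,j}=\xi\,(I+O(\epsilon)),\qquad (X_j'[l])_{l,j}=\xi'(I+O(\epsilon)).
\]
In the quotient, \eqref{eq:relation} reads $b_l=\sum_ja_jZ_j[l]$. Consequently
\[
r(s,u)=(1+O(\epsilon))|\xi|,\qquad r(3-s,v)=(1+O(\epsilon))|\xi'|.
\]
Since $|\xi|\le\epsilon$, the first claim follows.

\emph{Step 3: squaring.}
Lines (c) and (d) give $Y[2]=(1+O(\epsilon))\xi$ and $X_1[2]=O(\epsilon)\xi'$. The functional $\chi(A)=Y[1]A[2]-Y[2]A[1]$ vanishes on $Y$ and $U_3$, so line (f) gives $|\chi(X_2')|\le\epsilon|\chi(X_1)|$. Here
\[
\chi(X_2')=(1+O(\epsilon))\xi',\qquad\chi(X_1)=O(\epsilon)\xi'-(1+O(\epsilon))\xi^2 .
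\]
Thus $|\xi'|=O(\epsilon)\xi^2$, which proves the second claim.
\end{proof}

\subsubsection{Prior and posterior probabilities}

An inaccurate copy contributes at least $c_0=\sigma'(3)\epsilon/(6K)$ to the sum in \eqref{eq:Delta}. Call an edge \emph{good} if each of its two groups has an accurate copy. If more than $\zeta E$ edges are not good, then
\[
\Delta>\frac{\zeta Ec_0}{2M_0}=\frac{\zeta c_0}{4(K+34)}=:c_1 .
\]
On the event $\Delta\le c_1$, Lemma~\ref{lem:graph} therefore gives a path of good edges with at least $V^\beta$ vertices.

Put $r_z=\max\{r(1,z),r(2,z)\}$. By Lemma~\ref{lem:square}, a good edge $(u,v)$ has $r_u\le1/2$ and $r_v\le r_u^2$. At the last vertex of the path, $r_z\le2^{-2^{V^\beta-1}}$. By \eqref{eq:cauchy} and a union bound,
\begin{equation}
\Pi(\Delta\le c_1)\le2V\cdot2^{-2^{V^\beta-1}}\le\exp(-4e^{S^\gamma})
\label{eq:prior}
\end{equation}
for large $S$, because $\beta>\gamma$ and $V\ge S/(2\log^2S)$. With \eqref{eq:Delta}, this proves (i).

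If all logits are at most $R$ in absolute value, each branch has probability at least $e^{-2R}$. For every data set and every $\alpha\in(0,1]$, it follows that
\[
\int\Lik^\alpha\,d\Pi\ge\tfrac12e^{-2nMNR}\ge\tfrac12\exp(-2e^{S^\gamma}).
\]
Since $\Lik\le1$, \eqref{eq:prior} bounds the posterior probability of $\{\Delta\le c_1\}$ by $\exp(-e^{S^\gamma})$. This proves (ii).

\subsubsection{The posterior mean}

It remains to exclude the possibility that the errors of different posterior draws cancel. We use a telescoping argument similar in spirit to that of \citet{montanari}.

\begin{lem}
\label{lem:variance}
For any prior on the logits and any $(i,A)\in\mathcal W$, we have $\E_0\mathrm{Var}(\theta_i(A)\mid\D)\le Cn^{-1/2}$.
\end{lem}

\begin{proof}
Let $k$ be the number of observations of location $i$ in $A$. Condition on $k$ and on all counts other than the split of these $k$ observations. The left count $y$ is then binomial with success probability in $[\sigma(-1),\sigma(2)]$, so each value has probability at most $C/\sqrt{k+1}$. Let $g(y)$ and $v(y)$ be the posterior mean and variance of $\theta=\theta_i(A)$.

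For $y<k$, let $\vartheta$ and $w$ be the posterior mean and variance given $y$ left and $k-1-y$ right observations. Tilting that posterior by $\theta$ or by $1-\theta$ gives
\[
g(y+1)=\vartheta+\frac w\vartheta,\qquad g(y)=\vartheta-\frac w{1-\vartheta},\qquad v(y)\le\frac w{1-\vartheta}.
\]
Thus $v(y)\le g(y+1)-g(y)$, and $\sum_{y=0}^kv(y)\le2$. The conditional expectation of $v(y)$ is at most $C/\sqrt{k+1}$. Finally, $k\sim\mathrm{Bin}(n,1/(4B))$ satisfies $\E_0(k+1)^{-1}\le4B/n$.
\end{proof}

Fix $(i,A)\in\mathcal W$. Let $\bar\theta$ and $\varsigma$ be the posterior mean and standard deviation of $\theta_i(A)$, and let $f=1_{A_l}-\bar\theta1_A$. The integral of $f$ under $P_i^{(0)}$ is $(\theta_i^{(0)}(A)-\bar\theta)/(4B)$. Its integral under $\bar P_i$ is $\E[P_i(A)(\theta_i(A)-\bar\theta)\mid\D]$, which is at most $\varsigma$ in absolute value. The two integrals differ by at most $2\sqrt2\,h(\bar P_i,P_i^{(0)})$. Hence
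\[
\E\big[\,|\theta_i(A)-\theta_i^{(0)}(A)|\ \big|\ \D\big]\le C\,h(\bar P_i,P_i^{(0)})+C\varsigma .
\]
The proof of (ii) shows that $\E(\Delta\mid\D)\ge c_1/2$. Summing over $\mathcal W$ and applying Lemma~\ref{lem:variance}, we obtain
\[
c_1/2\le C\,\E_0d(\bar P,P^{(0)})+Cn^{-1/4}.
\]
This proves (iii) and completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Upper bounds}

\begin{lem}
\label{lem:cover}
There is a finite set $\Q$ of tuples of distributions, with $\log|\Q|\le CK(M+N)\log(2nMN)$, such that each $P\in\F_K(T)$ can be assigned to some $Q\in\Q$ with $P_i\le e^{1/(nM)}Q_i$ for all $i$. In particular, $\Lik(P)\le e\Lik(Q)$ and $d^2(P,Q)\le1/(2nM)$.
\end{lem}

\begin{proof}
Any $s\ge D$ polynomials of degree at most two in $D$ real variables have at most $(16es/D)^D$ sign patterns in $\{-,0,+\}^s$ \citep{warren,gj}. Put $D=K(M+N)$ and $q=nMN$. Apply this bound to the polynomials $\lambda_i^\top\eta(A)-\sigma^{-1}(j/q)$ with $0<j<q$, padded with $D$ constants. The arrays $\theta$ of the model are then covered by at most $\{16e(MNq+1)\}^D$ closed cubes of side $1/q$, and so are their limits.

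For each cube, replace every branch probability by its maximum over the cube. The two branches at a node then sum to $1+1/q$. The resulting measure at each location has total mass at most $(1+1/q)^N\le e^{1/(nM)}$. Let $Q_i$ be its normalization.
\end{proof}

The next lemma is the square-root argument of \citet{bc}. We regard each element of $\Q$ as assigned to itself.

\begin{lem}
\label{lem:risk}
Let $\hat\Pi$ be a data-dependent probability measure on $\F_K(T)\cup\Q$, and let $w_Q$ be the mass of the tuples assigned to $Q$. Let $\kappa\ge0$. Suppose that, outside an event of probability $\alpha$, we have $w_Q\le e^\kappa\Lik(Q)/\Lik(P^{(0)})$ for all $Q$. Then
\[
\E_0\int d^2(P,P^{(0)})\,d\hat\Pi(P)\le\frac{2\log|\Q|+\kappa+3}{nM}+\alpha .
\]
\end{lem}

\begin{proof}
Put $x_Q=nMd^2(Q,P^{(0)})$, so that $\E_0\{\Lik(Q)/\Lik(P^{(0)})\}^{1/2}\le e^{-x_Q}$. Let $H$ be the event on which the hypothesis holds, and put $a=\log|\Q|+\kappa/2$. Since $w_Q\le\sqrt{w_Q}$, we have $\E_0[1_H\sum_Qw_Qe^{x_Q}]\le e^a$. The inequality $x\le a+e^{x-a}$ then gives $\E_0[1_H\sum_Qw_Qx_Q]\le a+1$. Conclude with $d^2(P,P^{(0)})\le2d^2(Q,P^{(0)})+1/(nM)$ and $d\le1$.
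\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mle}]
If $\hat P$ is assigned to $Q$, then $e\Lik(Q)\ge\Lik(\hat P)\ge\Lik(P^{(0)})$. If $P^{(0)}$ is assigned to $Q_0$, the uniform prior on $\Q$ has posterior weights $w_Q\le\Lik(Q)/\Lik(Q_0)\le e\Lik(Q)/\Lik(P^{(0)})$. In both cases Lemma~\ref{lem:risk} applies with $\kappa=1$ and $\alpha=0$.
\end{proof}

\begin{lem}
\label{lem:mgp}
The MGP--SAR prior has the following properties.
\begin{enumerate}
\item[(i)] $\E(|\lambda_{ik}|\mid\delta_1)\le C\delta_1^{-1/2}(a_2-1)^{-k/2}$. In particular, the prior has scale $CMN$.
\item[(ii)] Given $\tau_k\ge1$ and $|\rho_k|\le1/2$, the density of $\Lambda_{\cdot k}$ on $[-y,y]^M$, $y\ge1$, is at least $\{c(\tau_ky)^{-\nu-1}\}^M$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), the absolute row sums of $(I-\rho_kW)^{-1}$ are at most $(1-|\rho_k|)^{-1}\le C$, and $\E\delta_l^{-1/2}\le(a_2-1)^{-1/2}$ for $l\ge2$. It follows that $\E|\psi_i(A)|\le C$, and Markov's inequality gives the scale. For (ii), use $|\det(I-\rho_kW)|\ge2^{-M}$ and the lower bound $c(1+|x|)^{-\nu-1}$ for the $t_\nu$ density.
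\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We use Theorem 4.1.2 of \citet{bpr}. Consider a system of strict inequalities of degree at most two in $D$ variables, with integer coefficients of bit length at most $\ell$. If it has a real solution, it has a rational solution whose numerators and denominators have bit length at most $\ell\,2^{CD}$.

Put $D=K(M+N)$ and $q=2n^2M^2N$. By compactness, $P^{(0)}$ has branching probabilities $\theta^{(0)}$ that are a limit of arrays from the model. Choose logits $\psi^*$ in the model with $|\sigma(\psi^*)-\theta^{(0)}|<1/q$ entrywise. For each entry $\psi=\lambda_i^\top\eta(A)$, impose
\[
|q\psi-\lfloor q\psi^*\rfloor|<2\ \text{ if }|\psi^*|\le q,\qquad \mathrm{sign}(\psi^*)\,\psi>q\ \text{ otherwise}.
\]
Let $\mathcal B$ be the solution set. It is nonempty, and $|\theta-\theta^{(0)}|\le2/q$ on it.

By the cited theorem, $\mathcal B$ contains a rational point of bit length at most $b=2^{CD}\log q$. Each inequality involves $2K$ variables, so it holds at this point with slack at least $2^{-2Kb}$. Hence $\mathcal B$ contains a cube of side $2^{-CKb}$ around the point.

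Multiplying $\Lambda$ by $2^b$ and $\eta$ by $2^{-b}$ preserves $\mathcal B$. It turns the cube into a box with sides at least $2^{-CKb}$, on which $|\eta_k(A)|\le2$ and $|\lambda_{ik}|\le2^{2b+1}$. Restrict to $\delta_k\in[1,2]$ and $|\rho_k|\le1/2$ for all $k\le K$. Lemma~\ref{lem:mgp}(ii) gives
\[
-\log\Pi(\mathcal B)\le CDKb\le2^{CD}\log(2n).
\]

By coupling along the tree, the law of the data under any point of $\mathcal B$ is within $2nMN/q=1/(nM)$ of the true law in total variation. The same holds for the mixture of these laws under $\Pi(\cdot\mid\mathcal B)$. Hence $\int\Lik\,d\Pi\ge\Pi(\mathcal B)\Lik(P^{(0)})/2$ outside an event of probability $2/(nM)$. Apply Lemma~\ref{lem:risk} to the posterior with $e^\kappa=2e/\Pi(\mathcal B)$.
\end{proof}

\subsection{Infinite factor case}

\begin{lem}
\label{lem:gauss}
Let $s=e^{-9}$ and $r\ge4$. For a centered Gaussian vector $(z_1,\dots,z_r)$ with any covariance, put
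\[
\pi_b=\Pr\Big(\sum_{a<b}z_a^2\le s^2,\ z_b\ge1\Big).
\]
Then $\pi_b>e^{-r}$ for at most $r/2$ indices $b$.
\end{lem}

\begin{proof}
Let $Z_b=\E\exp(-rs^{-2}\sum_{a<b}z_a^2)$. The law tilted by this weight is centered Gaussian. If $v_b$ is the variance of $z_b$ under it, then
\[
Z_{b+1}=Z_b\,(1+2rs^{-2}v_b)^{-1/2},\qquad\pi_b\le e^rZ_b\,e^{-1/(2v_b)} .
\]
If $\pi_b>e^{-r}$, then $Z_b>e^{-2r}$ and $v_b>1/(4r)$, so $Z_{b+1}\le\sqrt2sZ_b\le e^{-8}Z_b$. The sequence $Z_b$ is nonincreasing with $Z_1=1$. If there are $k$ such indices, the last one gives $e^{-2r}<e^{-8(k-1)}$. Thus $k<1+r/4\le r/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smallball}]
Take $2r+1$ consecutive intervals in $\{1,\dots,m\}$ of length $\ell=\lfloor m/(2r+1)\rfloor$, numbered $0,\dots,2r$. Note that $r\ell\ge m/8$. For $a=0,\dots,r$, choose a location $I_a$ uniformly from interval $2a$. Say that $A_j$ has type $b$ if $j$ lies in interval $2b-1$. For such a node, the true branching probability is $1/2$ at $I_0,\dots,I_{b-1}$ and $1$ at $I_b$.

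Call a node with a type \emph{close} if $\sum_a\{\theta_{I_a}(A_j)-\theta^{(0)}_{I_a}(A_j)\}^2\le(s/10)^2$. Suppose that $d^2(P,P^{(0)})\le c/r$. By \eqref{eq:node}, the total of these sums has expectation at most $2cm^2/(r\ell)\le128c\,r\ell$. For small $c$, Markov's inequality shows that, with probability at least $1/2$ over $I$, at least $3r\ell/4$ nodes are close. By Fubini's theorem, it suffices to bound the prior probability of this last event by $e^{-rm/64}$ for each fixed $I$.

Put $z_a=\psi_{I_a}(A_j)-\psi_{I_{a-1}}(A_j)$ for $a=1,\dots,r$. Given $(\mu,\Lambda)$, these vectors are independent over $j$ and have a common centered Gaussian law. A close node of type $b$ has $\sum_{a=0}^{b-1}\psi_{I_a}(A_j)^2\le s^2/4$ and $\psi_{I_b}(A_j)\ge2$. It therefore satisfies the event defining $\pi_b$.

By Lemma~\ref{lem:gauss}, at most $r\ell/2$ nodes have a type with $\pi_b>e^{-r}$. So at least $r\ell/4$ of the other nodes must be close. The conditional probability of this is at most
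\[
2^{r\ell}e^{-r^2\ell/4}\le e^{-r^2\ell/8}\le e^{-rm/64}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
We compare prior masses, as in \citet{castillo}. Let $H$ be the number of observations that come from a location $i$ and fall in a node $A_j$ with $a(j)=a(i)$. It is a sum of independent indicators with mean at most $2nm/k$. By Chernoff's bound, $H\le6nm/k$ outside an event of probability $e^{-2nm/k}\le e^{-2m}$.

On $\G_k$, each observation lowers the log-likelihood ratio by at most $2/n$, and those counted by $H$ lower it by at most $6$ more. Outside the exceptional event,
\begin{equation}
\int\frac{\Lik(P)}{\Lik(P^{(0)})}\,d\Pi\ge\exp(-Lkm-2m-36nm/k)\ge\exp(-40m\sqrt{nL}).
\label{eq:evidence}
\end{equation}
Apply Proposition~\ref{prop:smallball} with $r=\lceil64\cdot41\sqrt{nL}\rceil$. For small $c$, the condition $nL\le cm^2$ ensures $r\le m/3$ and $k\le m$. The integral of the likelihood ratio over $\{d^2\le c/r\}$ has expectation at most $2\exp(-41m\sqrt{nL})$. Dividing by \eqref{eq:evidence} proves the first assertion.

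Now take the MGP--SAR prior and put $t=8nm$. We may assume that $m$ is large, since otherwise the range of $n$ is empty. The event $\G_k$ holds if, for all $i$ and $j$,
\[
\lambda_{i1}\in[t^{a(i)},t^{a(i)}+1],\qquad\eta_1(A_j)\in[t^{-a(j)},2t^{-a(j)}],
\]
if $|\eta_1(A)|\le t^{-k-1}$ at all other nodes, and if the remaining factors contribute at most $1/t$ in absolute value to every logit.

Condition on a value $\delta_1\in[1,2]$. By Lemma~\ref{lem:mgp}(ii), the requirements on the first factor have probability at least $\exp(-Ckm\log t)$. They are independent of the remaining factors.

For the remaining factors, choose $l_0\le C\log t$ with $(a_2-1)^{-l_0/2}\le t^{-5}$. With probability at least $\exp(-Cm\log^2t)$, we have $|\eta_l(A)|\le t^{-5}$ for all $A$ and all $2\le l\le\min(l_0,K)$. Given this, Lemma~\ref{lem:mgp}(i) bounds the expected sum of the absolute contributions over all $(i,A)$ by $Cm^2t^{-5}\le1/(2t)$. The last requirement then holds with probability at least $1/2$. Since $n\le m^2$, we conclude that $\Pi(\G_k)\ge\exp(-Ckm\log^2m)$.

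For finite $K$, the upper bound follows from \eqref{eq:evidence} and Lemma~\ref{lem:risk}, with $\kappa=1+40m\sqrt{nL}$ and $\alpha=e^{-2m}$.
\end{proof}

\end{document}
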